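# Characterizing the contracts of bounded variation that can be optimal under monotone likelihood ratios

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which wage schedules of bounded variation can solve the classical moral hazard problem under the monotone likelihood ratio property (MLRP). The agent is strictly risk averse, has separable utility and takes a one-dimensional action. Outputs form a finite set or a compact interval, and the first-order approach is not assumed. With a risk-neutral principal and no wage bounds, a schedule that decreases somewhere can be optimal if and only if there are three outputs along which the wage strictly rises while the principal's share strictly changes direction. A similar criterion covers risk-averse principals and monotone schedules. Two consequences hold with or without a minimum wage. With three outputs, MLRP alone makes every optimal contract nondecreasing. On an interval, a continuous schedule of bounded variation that decreases somewhere can be optimal exactly when the principal's share also decreases somewhere. Our construction shows that bilevel optimality conditions with a single alternate best response can fail. Finally, with a risk-neutral principal and no wage bounds, optimal contracts are monotone for all effort costs and all exponential families with revenue as the natural statistic if and only if the reciprocal of the agent's marginal utility is convex.

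**Key Words:** Bilevel optimization, moral hazard, monotone contracts, alternate best responses

## 1 Introduction

We study the moral hazard problem, which is the bilevel program

$$
\begin{aligned}
\max_{w,\ a\in A}\quad & V(w,a):=E_a\,v(\pi-w)\\
\text{subject to}\quad & a\in\arg\max_{b\in A}U(w,b), \qquad\qquad \text{(MH)}\\
& U(w,a)\ge \underline U,
\end{aligned}
$$

where $U(w,a):=E_a\,u(w)-c(a)$ and $E_a$ is expectation over the output $x\in X$ under the density $f_a$.

The set $X\subset\mathbb R$ has at least two points. It is either finite, with counting measure, or a compact interval, with Lebesgue measure. Revenue $\pi:X\to\mathbb R$ is continuous and strictly increasing. The agent's utility $u$ is $C^2$ on an open interval $I$ that is unbounded above, with $u''<0$ and $u'(I)=(0,\infty)$. This includes constant absolute and constant relative risk aversion. The principal's utility $v$ is $C^2$ on $\mathbb R$, with $v'>0$ and $v''\le0$.

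A *contract* is a measurable function $w$ from $X$ into a compact subset of $I$. We identify contracts that agree almost everywhere. Unless a set is specified, monotonicity and concavity are meant on a set of full measure. There is no minimum wage unless we say so.

A *technology* consists of a compact set $A\subset\mathbb R$, a continuous cost $c$, a reservation utility $\underline U$, and positive densities $f_a$ that are $L^1$-continuous in $a$ and satisfy

$$
f_b/f_a \text{ is nondecreasing on } X \text{ whenever } a<b. \tag{MLRP}
$$

Our goal is to find, for given $X,\pi,u,v$, the contracts that solve (MH) for some technology. In particular, must higher output bring higher pay?

Two lines of work address this question. The first replaces the agent's problem by its first-order condition, and MLRP then gives a nondecreasing contract [4, 11]. Mirrlees [12] showed that the replacement can be wrong. It has been justified under convexity conditions linking costs and distributions [5, 9, 13] and, more recently, for high reservation utilities under conditions on risk aversion and on the tails of output [1].

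The second line keeps the global incentive constraints. For finitely many outputs, Grossman and Hart [2] show that neither party's share can be everywhere decreasing. They obtain monotonicity when MLRP is combined with convexity of the distribution function or with a spanning condition (see also [10]). Their example with three outputs is the usual reference for the insufficiency of MLRP alone. Ke and Ryan [8] report that MLRP does suffice on an interval of outputs, under further technical assumptions. Their tool is an optimality condition with a single alternate best response, which they state for general bilevel programs in [7]. There they leave open how monotonicity could be obtained when several best responses carry multipliers.

Without MLRP, almost any contract is optimal for a suitable distribution of output [3]. With MLRP, we know of no earlier necessary and sufficient condition. Theorem 1 gives one for contracts of bounded variation. It implies that MLRP alone guarantees monotonicity when there are at most three outputs, and not when there are four or more (Corollary 1). On an interval, every continuous contract of bounded variation under which both parties' shares decrease somewhere is the unique optimal contract for some technology (Corollary 2). Theorem 3 then gives a monotonicity result for a risk-neutral principal that allows any cost function and any number of best responses. Its condition on the agent's utility is sharp.

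Necessity rests on an optimality condition that is evaluated at one optimal action. It needs no constraint qualification and no smoothness in the action. It builds on the idea, found in [2] and [13], that the principal need not deter deviations she would welcome. Sufficiency uses the standard duality bound for the cost of implementing an action. The difficulty there is that making $w$ the cheapest contract for one action is not enough. Every other action, implemented by any contract, must also be worse for the principal.

Section 3 compares these results with earlier ones. The non-monotone contract in the example of [2] cannot be optimal for any increasing revenue function, and Theorems 3 and 4 of [7] fail as stated.

## 2 Deriving the shape of optimal contracts

For a contract $w$, define the principal's share, her utility, and the ratio of marginal utilities:

$$
r:=\pi-w,\qquad R:=v(r),\qquad H:=\frac{v'(r)}{u'(w)}. \tag{1}
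$$

Since $w+r$ is strictly increasing, any outputs $x<x'$ satisfy

$$
r(x)\ge r(x')\ \Longrightarrow\ w(x)<w(x')\text{ and }H(x)<H(x'), \tag{2}
$$

$$
w(x)\ge w(x')\ \Longrightarrow\ r(x)<r(x')\text{ and }H(x)\ge H(x'). \tag{3}
$$

The last inequality is strict if $w(x)>w(x')$. Thus $w$ is nondecreasing, or strictly increasing, on any set on which $H$ is. By (2), if both $r$ and $H$ are strictly larger at one output than at another, then that output is the larger one.

If $w$ has bounded variation, so does $H$. In that case let $X_w$ be the set of continuity points of $w$. It has full measure, and it equals $X$ when $X$ is finite.

**Theorem 1** *For a contract $w$ of bounded variation, the following are equivalent.*

*(a) $w$ is optimal in (MH) for some technology.*

*(b) For some technology, (MH) has exactly one solution, and its contract is $w$.*

*(c) At least one of these conditions holds:*

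- *(S1) $H$ is constant on $X_w$.*
- *(S2) $H$ is nondecreasing on $X_w$, and some $x_1<x_2$ in $X_w$ satisfy $H(x_1)<H(x_2)$ and $r(x_1)<r(x_2)$.*
- *(S3) Some $x_1<x_2<x_3$ in $X_w$ satisfy*
$$
H(x_1)<H(x_2)<H(x_3),\qquad \big(r(x_2)-r(x_1)\big)\big(r(x_3)-r(x_2)\big)<0.
$$

For a risk-neutral principal, $H=1/u'(w)$. One may then replace $H$ by $w$ in (c), so the answer does not depend on $u$. Note that (S3) places no restriction on $w$ away from the three outputs.

We prove (a)⇒(c) in Sections 2.1–2.2 and (c)⇒(b) in Section 2.3. The implication (b)⇒(a) is trivial. Both arguments use the function

$$
\Phi_x(s):=v\big(\pi(x)-u^{-1}(s)\big),\qquad s\in u(I).
$$

At $s=u(w(x))$ it has value $R(x)$ and derivative $-H(x)$. Its second derivative is negative and jointly continuous in $(x,s)$.

### 2.1 An optimality condition

Let $w$ be an optimal contract and $m$ the optimal value. Let $M$ be the set of actions $a$ for which $(w,a)$ solves (MH). Every best response to $w$ satisfies the participation constraint. Hence $M$ consists of the best responses $a$ with $E_aR\ge m$. It is compact, and $E_aR=m$ on $M$.

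**Lemma 1** *Let $a\in M$, let $\phi$ be bounded and measurable with $E_a\phi=0$, and put $D:=\{b\in A:E_b\phi>0\}$. If $E_bR\ge m$ for all $b\in D$, then $E_b[H\phi]\ge0$ for some $b\in M\cap(\{a\}\cup\overline D)$.*

*Proof* For small $t>0$, define the contract $w_t$ by $u(w_t)=u(w)+t\phi$. Let $b_t$ be a best response to $w_t$, taking $b_t=a$ when possible. Since $U(w_t,a)=U(w,a)$, the pair $(w_t,b_t)$ is feasible. If $b_t\ne a$, then

$$
U(w,b_t)+tE_{b_t}\phi>U(w,a)\ge U(w,b_t),
$$

so $b_t\in D$. In either case $E_{b_t}R\ge m$. Expanding $\Phi_x$ gives

$$
m\ge V(w_t,b_t)=E_{b_t}R-tE_{b_t}[H\phi]+O(t^2),
$$

with a remainder that is uniform in the action. Therefore $E_{b_t}[H\phi]\ge-O(t)$.

Let $b$ be a limit point of $b_t$ as $t\downarrow0$. By continuity, $b$ is a best response to $w$ with $E_bR\ge m$ and $E_b[H\phi]\ge0$. □

For an interval of outputs $B$ with positive measure, write $\phi_B:=\mathbf 1_B/E_a\mathbf 1_B$.

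**Lemma 2** *(a) Some $a\in M$ satisfies $\operatorname{Cov}_a(H,R)\ge0$.*

*(b) Let $a\in M$. If $E_bR\ge m$ for all $b>a$, then $H$ is nondecreasing. If $E_bR\ge m$ for all $b<a$, then $H$ is nonincreasing.*

*Proof* For (a), apply Lemma 1 with $\phi=R-m$.

The first hypothesis in (b) survives when $a$ is replaced by $\max M$, so let $a=\max M$. Take intervals $B_1<B_2$ of positive measure and put

$$
\phi:=\phi_{B_2}-\phi_{B_1}. \tag{4}
$$

For $b\le a$, MLRP gives $E_b\phi=E_a[f_b/f_a\mid B_2]-E_a[f_b/f_a\mid B_1]\le0$. Thus $\overline D\subset[a,\infty)$, and the action supplied by Lemma 1 is $a$ itself. We obtain $E_a[H\mid B_2]\ge E_a[H\mid B_1]$.

If $X$ is finite, take singletons. Otherwise shrink the intervals to Lebesgue points of $f_a$ and $Hf_a$. This shows that $H$ is nondecreasing. The second statement follows in the same way, using $\min M$ and $-\phi$. □

### 2.2 Necessity

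For $a\in M$, define $\rho_a(t):=E_a[(R-m)\mathbf 1_{\{x>t\}}]$. By Fubini's theorem,

$$
E_bR-m=\int_0^\infty E_a\big[(R-m)\mathbf 1_{\{f_b/f_a>s\}}\big]\,ds.
$$

For $b>a$, the sets in the integrand are upper intervals up to null sets. Hence

$$
\rho_a\ge0\ \Longrightarrow\ E_bR\ge m\text{ for all }b>a. \tag{5}
$$

The next lemma connects the two parts of Lemma 2.

**Lemma 3** *Let $w$ have bounded variation and violate (S3). If $a\in M$ and $\operatorname{Cov}_a(H,R)\ge0$, then $\rho_a\ge0$.*

*Proof* Suppose $\rho_a(t)=-d<0$. The signed measure $\tau$ with density $(R-m)f_a$ gives mass $d$ to $\{x\le t\}$ and mass $-d$ to $\{x>t\}$. Within $X_w$, define

$$
X_0^\pm:=\{x\le t:\pm(R(x)-m)>0\},\qquad X_1^\pm:=\{x>t:\pm(R(x)-m)>0\}.
$$

The sets $X_0^+$ and $X_1^-$ have positive measure. Take any $x\in X_0^+$ and $x'\in X_1^-$. Then $x<x'$ and $r(x)>r(x')$, so $H(x)<H(x')$ by (2).

Every $y\in X_0^-$ satisfies $H(y)\ge H(x)$. Otherwise both $H$ and $r$ would be smaller at $y$ than at $x$. Then $y<x$, and $(y,x,x')$ would satisfy (S3). Similarly, every $y'\in X_1^+$ satisfies $H(y')\le H(x')$, since otherwise $(x,x',y')$ would satisfy (S3).

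Let $\alpha_0$ and $\alpha_1$ be the $|\tau|$-averages of $H$ over $X_0^+$ and $X_1^-$. We have shown that $\alpha_0<\alpha_1$, that $H\ge\alpha_0$ on $X_0^-$, and that $H\le\alpha_1$ on $X_1^+$. Therefore

$$
\operatorname{Cov}_a(H,R)=\int H\,d\tau\le\alpha_0d-\alpha_1d<0,
$$

a contradiction. □

*Proof of Theorem 1, (a)⇒(c).* Suppose (S3) fails, and take $a$ from Lemma 2(a). Lemma 3, (5) and Lemma 2(b) show that $H$ is nondecreasing almost everywhere, and hence on $X_w$.

Suppose (S1) and (S2) also fail. Then

$$
\big(H(x)-H(x')\big)\big(R(x)-R(x')\big)\le0\qquad\text{for all }x,x'\in X_w.
$$

The mean of this product over two independent draws is $2\operatorname{Cov}_a(H,R)\ge0$. So the product vanishes almost everywhere and, by continuity, on $X_w\times X_w$. Thus $R(x)=R(x')$ whenever $H(x)\ne H(x')$. Since $H$ takes at least two values, $R$ is constant on $X_w$.

Now $E_bR=m$ for every $b$, and Lemma 2(b) shows that $H$ is also nonincreasing. This gives (S1), a contradiction. □

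### 2.3 Sufficiency

We use costs of the form

$$
c(b)=E_b\,u(w)-\underline U+e(b),\qquad e\ge0, \tag{6}
$$

so that $U(w,b)=\underline U-e(b)$. Fix a compact interval $J\subset(0,\infty)$ whose interior contains the closure of $H(X)$. A *certificate* for the action $a$ is a function with values in $J$ of the form

$$
q=\kappa-\sum_j\mu_j\frac{f_{b_j}}{f_a},
$$

where $\kappa$ is a constant, the sum is finite, $b_j\in A$ and $\mu_j\ge0$.

**Lemma 4** *There is a constant $C$, independent of the technology, with the following properties. Let $\tilde w$ be any contract and put $\phi:=u(\tilde w)-u(w)$.*

*(a) At every output and for every $q\in J$,*
$$
v(\pi-\tilde w)+q\phi\le R+C(q-H)^2.
$$
*When $q=H$, equality requires $\tilde w=w$ at that output.*

*(b) If (6) holds, $(\tilde w,a)$ is feasible and $q$ is a certificate for $a$, then*
$$
V(\tilde w,a)\le E_a\big[R+C(q-H)^2\big]+\sum_j\mu_je(b_j).
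$$
*When $q=H$, equality requires $\tilde w=w$.*

*If $v$ is the identity, $C$ depends only on $u$ and $J$.*

*Proof* The function $-\Phi_x'$ increases from $0$ to $\infty$, and these limits are uniform in $x$. So the solutions of $-\Phi_x'(s)=q$, for $x\in X$ and $q\in J$, lie in one compact subinterval of $u(I)$. That subinterval contains $u(w(x))$. Choose $C$ so that $\Phi_x''\le-1/(2C)$ on it.

The strictly concave function $\Delta\mapsto\Phi_x(u(w)+\Delta)+q\Delta$ is maximized when $u(w)+\Delta$ is such a solution. There its value is at most

$$
R+(q-H)\Delta-\frac{\Delta^2}{4C}\le R+C(q-H)^2.
$$

For $q=H$, the unique maximizer is $\Delta=0$. This proves (a). The last assertion holds because $\Phi_x'$ does not depend on $x$ when $v$ is the identity.

In (b), feasibility gives $E_a\phi\ge0$ and $E_a\phi-E_b\phi\ge-e(b)$ for all $b$. Since $E_aq>0$,

$$
E_a[q\phi]=(E_aq)(E_a\phi)+\sum_j\mu_j(E_a\phi-E_{b_j}\phi)\ge-\sum_j\mu_je(b_j).
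$$

Now take expectations in (a). □

**Theorem 2** *Let $w$ have bounded variation and satisfy (S3). There is a technology with $A=[-2,2]$ such that:*

*(i) $f_a(x)$ is bounded, bounded away from zero and $C^\infty$ in $a$, and $\partial_a\log f_a$ is strictly increasing in $x$;*

*(ii) $c$ is $C^\infty$ and $c'>0$;*

*(iii) $(w,0)$ is the only solution of (MH), and $\partial_aV(w,0)=0$;*

*(iv) $U(w,a)=\underline U-\eta a^2(a^2-1)^2$ for some $\eta>0$, so the alternate best responses are exactly $-1$ and $1$.*

*If $X$ is an interval and $H$ is $C^\infty$, then $f_a(x)$ can be taken jointly $C^\infty$.*

*Proof* We first place all probability on the three outputs in (S3), obtain strict inequalities there, and then spread the probability over $X$.

Write $H_l:=H(x_l)$ and $R_l:=R(x_l)$. Let $i=1$ if $R_1<R_2>R_3$, and $i=2$ if $R_1>R_2<R_3$. In both cases $R_i<R_{i+1}$.

Choose a smooth, strictly increasing function $G$ from the convex hull of $X$ into the interior of $J$, with $G(x_l)=H_l$ for $l=1,2,3$. Fix $K>\max J$ and put $g:=K-G$. For a probability $Q$ and $t\ge0$, let $Q^t$ be the probability proportional to $g^tQ$. Then

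$$
\frac{d}{dt}E_{Q^t}R=\operatorname{Cov}_{Q^t}(R,\log g).
$$

The following claim is proved in Appendix A.1.

**Claim 1** *There are a probability $P$ with support $\{x_1,x_2,x_3\}$, a number $N\ge2$ and a smooth, strictly increasing function $\psi$ such that*

$$
\sigma:=\operatorname{Cov}_P(R,H)>0>\operatorname{Cov}_P(R,\psi), \tag{7}
$$

$$
\operatorname{Cov}_{P^t}(R,\log g)<0\qquad(0\le t\le N), \tag{8}
$$

$$
E_{P^t}\big[R+C(H-H_i)^2\big]<E_PR\qquad(N-1\le t\le N). \tag{9}
$$

*The distributions.* Choose a bounded function $S$, continuous at $x_1,x_2,x_3$, with

$$
S(x')-S(x)>4\,|H(x')-H(x)|\qquad\text{for }x<x'. \tag{10}
$$

One choice is $x$ plus four times the total variation of $H$ up to $x$. If $H$ is smooth, take a steep linear function instead. By adding a large multiple of $\psi$, we also arrange that $\operatorname{Cov}_P(R,S)<0$.

Let $P_n$ be probabilities with positive densities, smooth if $X$ is an interval, that converge weakly to $P_\infty:=P$. For $n\le\infty$, put

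$$
S_n:=S-\frac{\operatorname{Cov}_{P_n}(R,S)}{\operatorname{Cov}_{P_n}(R,G)}\,G,\qquad m_n:=E_{P_n}R.
$$

All functions involved are bounded and continuous at the three outputs, and $\operatorname{Cov}_P(R,G)=\sigma$. After discarding finitely many $n$, each $S_n$ is therefore $S$ plus a positive multiple of $G$, and so satisfies (10). Moreover, $S_n\to S_\infty$ uniformly, and

$$
\operatorname{Cov}_{P_n}(R,S_n)=0,\qquad \operatorname{Cov}_{P_n}(R,H)\ge\sigma/2. \tag{11}
$$

Let $\gamma:[-2,2]\to[0,N]$ be smooth and nonincreasing, with $\gamma(-2)=N$ and $\gamma=0$ on $[-1,2]$. For small $\delta>0$, define

$$
\chi_a:=aS_n-\tfrac12a^2H,\qquad L_a:=(1+\delta\chi_a)\,g^{\gamma(a)}. \tag{12}
$$

Under action $a$, let output have the distribution proportional to $L_aP_n$. We write $E_a$ for its expectation, also when $n=\infty$. The next claim, proved in Appendix A.2, gives MLRP.

**Claim 2** *For all sufficiently small $\delta$, the function $\partial_a\log L_a$ is strictly increasing in $x$ for every $a\in[-2,2]$ and $n\le\infty$.*

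*The certificates.* We define $q_a$ on three ranges of actions.

1. If $|a|\le\frac12$, put $q_a:=H/L_a$. Since $\gamma$ vanishes at $a$ and at $\pm1$, (12) gives
$$
q_a=\frac{2}{\delta(1-a^2)}\left(1-\frac{1+a}{2}\,\frac{L_1}{L_a}-\frac{1-a}{2}\,\frac{L_{-1}}{L_a}\right).
$$
2. If $|a|>\frac12$ and $\gamma(a)\le N-1$, choose $b$ with $\gamma(b)=\gamma(a)+1$, independently of $n$. Put $q_a:=K-L_b/L_a$.
3. If $\gamma(a)>N-1$, put $q_a:=H_i$.

For finite $n$, each ratio $L_b/L_a$ is a positive multiple of $f_b/f_a$. So $q_a$ is a certificate as soon as its values lie in $J$. In the second range, its only multiplier is then $\mu=K-E_aq_a\le K$. Define

$$
\Psi_n(a):=E_a\big[R+C(q_a-H)^2\big]-m_n.
$$

The estimates we need are proved in Appendix A.3.

**Claim 3** *For all sufficiently small $\delta$, every $q_a$ takes values in $J$, and there are a finite $n$ and an $\varepsilon>0$ such that*

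- *$\Psi_n(a)<0$ for $0<|a|\le\frac12$;*
- *$\Psi_n(a)\le-\varepsilon$ for $\frac12<|a|\le2$;*
- *$\partial_aE_a\,u(w)\ge\varepsilon$ for $|a|\le2$.*

*The cost.* Fix $\delta$, $n$ and $\varepsilon$ as in Claims 2 and 3. Define $c$ by (6) with $e(a):=\eta a^2(a^2-1)^2$. Choose $\eta>0$ so small that $Ke<\varepsilon$ and $|e'|<\varepsilon$ on $A$. Then (i), (ii), (iv) and the final smoothness assertion hold.

The pair $(w,0)$ is feasible and has value $m_n$. By (11), $\partial_aV(w,0)=\delta\operatorname{Cov}_{P_n}(R,S_n)=0$.

Let $(\tilde w,a)$ be feasible, and apply Lemma 4(b) with $q_a$. If $|a|>\frac12$, then $V(\tilde w,a)\le m_n-\varepsilon+K\max e<m_n$. If $0<|a|\le\frac12$, the certificate uses only the actions $\pm1$, where $e=0$, so again $V(\tilde w,a)<m_n$. If $a=0$, then $q_0=H$, and $V(\tilde w,0)<m_n$ unless $\tilde w=w$. This proves (iii). □

*Remark 1* Since $c'>0$, the map $a\mapsto\sqrt{2(c(a)-c(-2)+1)}$ is a smooth increasing relabeling of the actions. In the new label $\tilde a$, the cost is $\tilde a^2/2$, up to a constant that can be absorbed in $\underline U$. So the cost in Theorem 2 can be made quadratic.

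*Proof of Theorem 1, (c)⇒(b).* Theorem 2 covers (S3). Under (S1), take a single action and $e=0$, and apply Lemma 4(b) with the constant certificate $H$.

Under (S2), put $g:=K-H$ with $K>\max J$, and let $i=1$. If $P$ is uniform on $\{x_1,x_2\}$, then the inequality in (8) holds for all $t\ge0$. Also $P^t$ tends to the point mass at $x_1$, so (9) holds for a large $N\ge2$. Fix this $N$. Both strict inequalities persist when $P$ is replaced by a weakly close probability with a positive density, and we make that replacement.

Let $A=[-N,0]$, let action $a$ have distribution $P^{-a}$, and take $e=0$. MLRP holds because $g$ is nonincreasing. For $a\ge1-N$, we have $H=K-\mu f_{a-1}/f_a$ for some $\mu>0$, so $H$ is a certificate. By (8), $E_aR<E_0R$ unless $a=0$. For $a<1-N$, use the constant certificate $H(x_1)$ and (9). Lemma 4(b) shows that $(w,0)$ is the only solution. □

### 2.4 Three outputs and an interval of outputs

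Both results below hold for (MH) as stated. They also hold when all contracts must satisfy a minimum wage constraint $w\ge\underline w$, where $\underline w\in I$.

**Corollary 1** *If $X$ has at most three points, every optimal contract is nondecreasing. If $X$ is finite with at least four points, there is a technology whose unique optimal contract is not monotone.*

**Corollary 2** *Let $X$ be an interval, and let $w$ be a continuous contract of bounded variation that is not nondecreasing. Then $w$ is optimal for some technology if and only if $\pi-w$ is not nondecreasing. In that case $w$ satisfies (S3), and Theorem 2 applies.*

We first explain how a minimum wage affects the arguments. An optimal solution of (MH) that respects the minimum wage remains optimal when the constraint is imposed. In the other direction, Lemma 1 remains valid for every $\phi$ such that $w_t\ge\underline w$ for small $t>0$. The implication (5) and Lemma 3 are unaffected.

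Suppose a continuous optimal contract $w$ is not nondecreasing. Choose intervals $B_1<B_2$ of positive measure with $\inf_{B_1}w>\sup_{B_2}w$. The perturbation (4) lowers pay only on $B_1$, so it respects any minimum wage. By (3), $E_a[H\phi]<0$. The proof of Lemma 2(b) therefore shows that

$$
\text{for every }a\in M\text{ there is }b>a\text{ with }E_bR<m. \tag{13}
$$

*Proof of Corollary 1.* Let $|X|\le3$, and suppose an optimal $w$ is not nondecreasing. By (13) and (5), $\rho_a$ takes a negative value for every $a\in M$. Hence there are $x<x'$ with $R(x)>m>R(x')$, and $w(x)<w(x')$ by (2).

Suppose some output $y$ is paid the minimum wage and has $R(y)<m$. Then $w(y)\le w(x)$ and $r(y)<r(x)$, so $y<x$. Thus $X=\{y,x,x'\}$ and $w$ is nondecreasing, a contradiction.

If there is no such $y$, the perturbation $R-m$ is allowed, so Lemma 2(a) holds. Lemma 3 then forces (S3). This makes $w$ strictly increasing on $X$, again a contradiction.

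Now let $X$ contain $x_1<x_2<x_3<x_4$. Fix any allowed wage $w(x_1)$. Choose $w(x_2)$ so that $r(x_2)$ is slightly larger than $r(x_1)$. By (2) and continuity, $H(x_2)>H(x_1)$. Choose $w(x_3)$ so that $r(x_3)<r(x_2)$, and pay $w(x_1)$ at all other outputs. This contract satisfies (S3) and is not monotone. Apply Theorem 2. □

*Proof of Corollary 2.* If $r$ is nondecreasing, then $b\mapsto E_bR$ is nondecreasing by MLRP. So $w$ cannot be optimal, by (13).

Suppose $r$ is not nondecreasing. By (3), it is not nonincreasing either. By continuity there are $x_1<x_3$ with $r(x_1)=r(x_3)$ such that $r-r(x_1)$ has a strict constant sign on $(x_1,x_3)$. By (2), $H(x_1)<H(x_3)$.

If the sign is positive, take $x_2$ just below $x_3$. Then $H(x_1)<H(x_2)$ by continuity, and $H(x_2)<H(x_3)$ by (2). If the sign is negative, take $x_2$ just above $x_1$ and argue symmetrically. In both cases (S3) holds. □

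### 2.5 Monotonicity with any number of best responses

In this subsection $v$ is the identity and there is no minimum wage. Consider the following condition.

(CV) For each $a\in A$ there is a continuous, strictly increasing $T:X\to\mathbb R$ such that $\pi$ and all the ratios $f_b/f_a$ are convex functions of $T$.

It holds for every exponential family $f_a(x)\propto f(x)e^{\theta(a)T(x)}$ with such a $T$ and with $\pi$ convex in $T$. It does not involve $c$.

**Theorem 3** *Let the principal be risk neutral.*

*(a) If $1/u'$ is convex and the technology satisfies (CV), every optimal contract is nondecreasing.*

*(b) If $1/u'$ is not convex, there is a problem whose unique optimal contract is not monotone, with four outputs, $\pi(x)=x$, $f_a(x)\propto f(x)e^{ax}$, an interval of actions and a smooth cost with $c'>0$.*

Thus (a) covers constant absolute risk aversion and constant relative risk aversion of at least one. For constant relative risk aversion below one, its conclusion fails. Jewitt's condition on $u$ in [5] is weaker, but it is used together with curvature assumptions in the action that validate the first-order approach.

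*Proof* Put $h:=1/u'$.

(a) Let $w$ be optimal, fix $a\in M$, and take $T$ from (CV). We use the cut criterion of Karlin and Novikoff [6]. Suppose a bounded function $\varphi$ is orthogonal to $1$ and $T$ under $E_a$, nonpositive on an interval of outputs, and nonnegative elsewhere. Then $E_a[\varphi\ell]\ge0$ for every convex function $\ell$ of $T$. This is seen by subtracting from $\ell$ its chord over that interval, or a supporting line if the interval is a point.

Take intervals $B_1<B_2<B_3$ of positive measure. Choose $\lambda\in(0,1)$ so that

$$
\phi:=\phi_{B_2}-\lambda\phi_{B_1}-(1-\lambda)\phi_{B_3}
$$

is orthogonal to $T$. The criterion, applied to $-\phi$ and $f_b/f_a$, gives $E_b\phi\le0$ for all $b$. Lemma 1 with $D=\emptyset$ yields $E_a[H\phi]\ge0$. Shrinking the intervals as in Lemma 2 shows that $H$ is concave in $T$. Since $h^{-1}$ is increasing and concave, $w=h^{-1}(H)$ is concave in $T$. So $r$ is convex in $T$.

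Write $r=m+\beta(T-E_aT)+r^\perp$, with $r^\perp$ orthogonal to $1$ and $T$. Then $r^\perp$ is convex in $T$, so it has the sign pattern required by the criterion. Hence

$$
E_br-m\ge\beta\,(E_bT-E_aT)\qquad\text{for all }b\in A.
$$

By MLRP, $E_bT$ is nondecreasing in $b$. If $\beta<0$, then $E_br\ge m$ for all $b<a$, and Lemma 2(b) makes $w$ nonincreasing. But then $r$ is strictly increasing, which contradicts $\beta<0$. So $\beta\ge0$. Then $E_br\ge m$ for all $b>a$, and Lemma 2(b) makes $w$ nondecreasing.

(b) Choose $y_1<y_2<y_3$ in $I$ such that $h(y_2)$ lies strictly above the chord of $h$ over $[y_1,y_3]$. Put

$$
\beta:=\frac{y_3-y_1}{h(y_3)-h(y_1)},\qquad x_l:=\beta h(y_l).
$$

On these three outputs, the contract $w(x_l)=y_l$ has $H(x)=x/\beta$ and $r(x_1)=r(x_3)<r(x_2)$. Fix $J$ and $C$ as in Lemma 4 for this contract.

Let action $a$ give $x_l$ a probability proportional to $e^{ax_l}$. The distribution concentrates at $x_1$ as $a\to-\infty$ and at $x_3$ as $a\to\infty$. So we can fix $N\ge2$ with

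$$
\begin{aligned}
E_{-N}\big[r+C(H-h(y_1))^2\big]&<E_0r,\\
E_a\big[r+C(H-h(y_3))^2\big]&<E_0r\qquad(N-1\le a\le N).
\end{aligned} \tag{14}
$$

Also $\partial_aE_a\,u(w)>0$ on $A:=[-N,N]$.

Now redefine $H(x):=x/\beta-\varepsilon e^x$ and $w:=h^{-1}(H)$. For small $\varepsilon>0$, all these strict inequalities persist, and $H(x_1)<H(x_2)<H(x_3)$ lie in the interior of $J$. Choose $x_4>x_3$ with $H(x_4)=H(x_1)$. Add $x_4$ as a fourth output, with weight $\eta e^{ax_4}$. For small $\eta>0$ the inequalities still hold.

Define $c$ by (6) with $e=0$. Then $c'>0$, and $(w,a)$ is feasible for every $a$. Let $(\tilde w,a)$ be feasible and put $\phi:=u(\tilde w)-u(w)$. If $a=-N$ or $a\ge N-1$, Lemma 4(b) and (14) give $V(\tilde w,a)<V(w,0)$.

For any other $a$, the function $b\mapsto E_b\phi$ has an interior maximum at $a$, so $\operatorname{Cov}_a(\phi,x)=0$. Consequently

$$
E_a[H\phi]=(E_aH)(E_a\phi)+\varepsilon E_a[e^x]\,(E_a\phi-E_{a+1}\phi)\ge0.
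$$

By Lemma 4(a), $V(\tilde w,a)<V(w,a)$ unless $\tilde w=w$. So the optimal value is $\max_aV(w,a)$, and only the contract $w$ attains it. Finally, $w(x_1)<w(x_3)>w(x_4)$. □

## 3 Examples

We give three examples, each with a risk-neutral principal.

### 3.1 Comparison with Grossman and Hart [2]

*Example 1* The three-output example in [2] has the distributions

$$
f_1=\tfrac1{12}(8,3,1),\qquad f_2=\tfrac1{12}(4,4,4),\qquad f_3=\tfrac1{12}(1,3,8).
$$

The cheapest contract for action 2 makes the agent indifferent among all three actions and pays less at the top output than at the middle one.

Corollary 1 suggests that the principal never wants this outcome, and a direct check confirms it for any agent utility. Let $d_1:=r(x_2)-r(x_1)$ and $d_2:=r(x_3)-r(x_2)$. Revenue rises and pay falls at the top, so $d_2>0$. We have

$$
12(E_2r-E_1r)=4d_1+3d_2,\qquad 12(E_3r-E_2r)=\tfrac34(4d_1+3d_2)+\tfrac74d_2.
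$$

If the first quantity is nonnegative, the second is positive. So under this same contract the principal strictly prefers action 1 or action 3 to action 2. The example shows that the cheapest contract for a prescribed action can be non-monotone. A non-monotone solution of (MH) needs four outputs.

### 3.2 Comparison with Theorems 3 and 4 of Ke and Ryan [7]

*Example 2* Let $X=\{2,4,5,6\}$, $\pi(x)=x$, $u=\log$ and $w=(1,2,4,3)$. Then $H=w$ and $r=(1,2,1,3)$, so the first three outputs satisfy (S3).

Take the technology of Theorem 2, and restrict wages to a compact box with $w$ in its interior. This is a smooth bilevel program of the kind treated in [7]. Its only upper-level constraint is participation, and the best responses $-1,0,1$ are interior.

For an alternate best response $z\in\{-1,1\}$, the Fritz John condition in Theorem 3 of [7] asks for $\mu_0,\lambda,\beta\ge0$ and $\theta\in\mathbb R$, not all zero, with

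$$
\mu_0H=\lambda+\theta\,\partial_a\log f_a\big|_{a=0}+\beta\,(1-f_z/f_0),
$$

$$
0=\mu_0\,\partial_aV(w,0)+(\lambda+\beta)\,\partial_aU(w,0)+\theta\,\partial_a^2U(w,0).
$$

By Theorem 2, the second equation reads $-2\eta\theta=0$. The right-hand side of the first is then monotone. Since $H$ is not, $\mu_0=0$. Since $f_z/f_0$ is not constant, $\beta=\lambda=0$. So the condition fails for both choices of $z$.

The qualifications of [7] nevertheless hold. Conditions (Q1), (Q3) and (Q4) are vacuous. The direction that changes wages by $1/u'(w)$ and leaves the action fixed raises the agent's utility at rate one under every action. It therefore satisfies (Q2) and (Q5)–(Q7). Conditions (Q8) and (Q9) hold because $\eta>0$ and $f_z\ne f_0$. Thus Theorem 4 of [7] also fails on this example.

### 3.3 Comparison with monotonicity on an interval of outputs

*Example 3* Let $X=[0,1]$, $\pi(x)=x$ and $u=\log$. For any $k\ge4$, consider

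$$
w(x)=2+\sin(kx).
$$

Neither $w$ nor $x-w$ is nondecreasing. By Corollary 2 and Remark 1, $w$ is the unique optimal contract of a problem with positive $C^\infty$ densities, strict MLRP and quadratic cost. The optimal action is interior, participation binds, and the agent has exactly three best responses, all nondegenerate. In contrast, $2+k^{-1}\sin(kx)$ is optimal for no technology, because it leaves the principal a nondecreasing share.

So an interval of outputs, smoothness and MLRP do not even bound the number of times that optimal pay changes direction. We do not examine the technical assumptions of [8] one by one. Any assumptions that yield monotonicity must exclude all of these problems.

## References

1. E.M. Azevedo and I. Wolff, *Broad validity of the first-order approach in moral hazard*, arXiv:2506.18873, version of September 2026.
2. S.J. Grossman and O.D. Hart, *An analysis of the principal-agent problem*, Econometrica **51** (1983), 7–45.
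3. O. Hart and B. Holmström, *The theory of contracts*, in Advances in Economic Theory: Fifth World Congress (T. Bewley, ed.), Cambridge University Press, 1987.
4. B. Holmström, *Moral hazard and observability*, Bell Journal of Economics **10** (1979), 74–91.
5. I. Jewitt, *Justifying the first-order approach to principal-agent problems*, Econometrica **56** (1988), 1177–1190.
6. S. Karlin and A. Novikoff, *Generalized convex inequalities*, Pacific Journal of Mathematics **13** (1963), 1251–1279.
7. R. Ke and C.T. Ryan, *A penalty function approach for deriving optimality conditions in bilevel optimization*, manuscript.
8. R. Ke and C.T. Ryan, *Monotonicity of optimal contracts without the first-order approach*, Operations Research **66** (2018), 1101–1118.
9. R. Kirkegaard, *A unifying approach to incentive compatibility in moral hazard problems*, Theoretical Economics **12** (2017), 25–51.
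10. R. Kirkegaard, *Moral hazard and the spanning condition without the first-order approach*, Games and Economic Behavior **102** (2017), 373–387.
11. P.R. Milgrom, *Good news and bad news: Representation theorems and applications*, Bell Journal of Economics **12** (1981), 380–391.
12. J.A. Mirrlees, *The theory of moral hazard and unobservable behaviour: Part I*, Review of Economic Studies **66** (1999), 3–21.
13. W.P. Rogerson, *The first-order approach to principal-agent problems*, Econometrica **53** (1985), 1357–1367.

## A Appendix: Proofs of the claims

### A.1 Proof of Claim 1

Choose a probability $\bar P$ with support $\{x_i,x_{i+1}\}$. Give $x_2$ enough mass that $E_{\bar P}R>R_3$ if $i=1$, and $E_{\bar P}R<R_1$ if $i=2$.

From $x_i$ to $x_{i+1}$, both $R$ and $H$ strictly increase and $g$ strictly decreases. So $\operatorname{Cov}_{\bar P}(R,H)>0$, and the inequality in (8) holds for $\bar P$ and all $t\ge0$. As $t\to\infty$, $\bar P^t$ tends to the point mass at $x_i$. Since $R_i<E_{\bar P}R$, we can fix $N\ge2$ such that (9) holds for $\bar P$.

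Let $P$ be the mixture of $\bar P$, with weight $1-p$, and the point mass at the remaining output, with weight $p$. For small $p>0$, all the strict inequalities above persist, uniformly over $t\in[0,N]$. Moreover,

$$
\operatorname{Cov}_P\big(R,\mathbf 1_{\{x_3\}}\big)=p\,(R_3-E_PR)<0\qquad\text{if }i=1,
$$

$$
\operatorname{Cov}_P\big(R,-\mathbf 1_{\{x_1\}}\big)=p\,(E_PR-R_1)<0\qquad\text{if }i=2.
$$

In each case the second argument is nondecreasing on $\{x_1,x_2,x_3\}$. Let $\psi$ be a smooth, strictly increasing function close enough to it at these three points. □

### A.2 Proof of Claim 2

Let $\Lambda$ bound $|\chi_a|$ and $|\partial_a\chi_a|$ for all $a$, $x$ and $n$, and let $\delta\Lambda<1/12$. We have

$$
\partial_a\log L_a=\frac{\delta\,\partial_a\chi_a}{1+\delta\chi_a}+\gamma'(a)\log g.
$$

The last term is nondecreasing in $x$, because $\gamma'\le0$ and $g$ is decreasing.

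For $x<x'$, let $\Delta$ denote the increment from $x$ to $x'$. Since $S_n$ satisfies (10) and $|a|\le2$,

$$
\Delta(\partial_a\chi_a)=\Delta S_n-a\,\Delta H\ge\tfrac12\Delta S_n,\qquad |\Delta\chi_a|\le3\,\Delta S_n.
$$

The increment of $\partial_a\chi_a/(1+\delta\chi_a)$ has the sign of

$$
\big(1+\delta\chi_a(x)\big)\Delta(\partial_a\chi_a)-\delta\,\partial_a\chi_a(x)\,\Delta\chi_a\ge\left(\tfrac{11}{24}-\tfrac14\right)\Delta S_n>0.\qquad\square
$$

### A.3 Proof of Claim 3

Keep $\delta\Lambda<1/12$, and note that $|\chi_a|\le\Lambda|a|$. In the second range,

$$
q_a=K-g\,\frac{1+\delta\chi_b}{1+\delta\chi_a}.
$$

So there is a constant $C_1$, independent of $a$, $n$ and $\delta$, such that

$$
|q_a-H|\le C_1\delta|a|\ \text{ in the first range},\qquad |q_a-G|\le C_1\delta\ \text{ in the second}. \tag{15}
$$

The values of $H$ and $G$ lie in a compact subset of the interior of $J$. Hence all $q_a$ take values in $J$ when $\delta$ is small.

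Let $Q_a$ be the probability proportional to $(1+\delta\chi_a)P_n$. Output under action $a$ has distribution $Q_a^{\gamma(a)}$. By (11),

$$
E_{Q_a}R-m_n=-\frac{\delta a^2\operatorname{Cov}_{P_n}(R,H)}{2E_{P_n}[1+\delta\chi_a]}\le-\frac{\delta a^2\sigma}{8}. \tag{16}
$$

*First range.* Here $\gamma(a)=0$, so (15) and (16) give

$$
\Psi_n(a)\le-\delta a^2\left(\sigma/8-CC_1^2\delta\right)
$$

for every $n\le\infty$. For small $\delta$, this is negative whenever $a\ne0$.

*Second range, $n=\infty$.* As $\delta\to0$, $Q_a\to P$ uniformly in $a$. For small $\delta$, (8) therefore holds with $Q_a$ in place of $P$. Thus $t\mapsto E_{Q_a^t}R$ decreases on $[0,N]$, and $E_aR\le E_{Q_a}R$. Since $G=H$ on the support of $P$ and $|a|>\frac12$, (15) and (16) give

$$
\Psi_\infty(a)\le-\delta\sigma/32+CC_1^2\delta^2.
$$

For small $\delta$, this is a negative bound independent of $a$.

*Third range, $n=\infty$.* By (9), compactness of $[N-1,N]$ and the uniform convergence $Q_a\to P$, the function $\Psi_\infty$ is bounded above by a negative constant on this range when $\delta$ is small.

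Now fix $\delta$ small enough for all three ranges. For $n=\infty$,

$$
\partial_aE_a\,u(w)=\operatorname{Cov}_a\big(u(w),\partial_a\log L_a\big)>0,
$$

because both functions are strictly increasing on $\{x_1,x_2,x_3\}$, by (3) and Claim 2. By continuity, this derivative has a positive minimum on $[-2,2]$.

It remains to pass to finite $n$. The quantities $\Psi_n(a)$ and $\partial_aE_a\,u(w)$ are formed from $P_n$-integrals by sums, products, and division by $E_{P_n}L_a$, which is bounded away from zero. The integrands are uniformly bounded. Since $S_n\to S_\infty$ uniformly, they converge uniformly in $(a,x)$ to their versions for $n=\infty$. Those versions are continuous in $x$ at $x_1,x_2,x_3$, uniformly in $a$.

As $P_n\to P$ weakly and $P$ is supported on these three points, both quantities converge uniformly in $a$ to their values for $n=\infty$. The bounds for $|a|>\frac12$ and the positive lower bound on $\partial_aE_a\,u(w)$ therefore hold, with a common $\varepsilon>0$, for all large finite $n$. □
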